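# A Short Convergence Proof for Control Variate Training of GCNs with Smooth Activations and Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) can be trained with very few sampled neighbors if stored activations are used as a control variate. Chen, Zhu and Song state that the mean squared gradient of this algorithm is $O(1/\sqrt N)$ after $N$ iterations, for any neighbor sample size. However, their analysis has to follow the error of the stored activations through the network. In this paper, we give a short proof that avoids this calculation by replaying the last few epochs with frozen weights. We obtain the same bound for the same algorithm and step size, under the four printed assumptions and two more: the derivative of the activation is locally Lipschitz, and the weights stay bounded. We show by counterexamples that the bound fails if either of the two is deleted. In particular, the printed assumptions alone are not sufficient.

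## 1. Introduction

Graph convolutional networks (GCNs) (Kipf & Welling, 2017) represent a node by repeatedly averaging over its neighbors, so an exact gradient for one node may involve much of the graph. Neighbor sampling (Hamilton et al., 2017) lowers this cost but biases the gradient. Chen, Zhu & Song (2018) store the most recent activation of each node and apply sampling only to the change since it was stored. Their main result, Theorem 2, bounds the mean squared gradient of this control variate (CV) algorithm by $O(1/\sqrt N)$, however few neighbors are sampled.

However, the CV gradient is awkward to analyze. The stored activations were computed at different times, with different weights, from other stored activations. Moreover, the minibatches of an epoch partition the nodes, so the current minibatch is not independent of the current weights. The existing analysis compares the CV network with the exact network and bounds the discrepancy layer by layer.

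In this paper, we compare the algorithm with itself. For a network with $L$ layers, we go back $L$ epochs and repeat the same random choices with the weights frozen. The gradient of this *replay* is exactly unbiased. The real and replayed gradients are two values of one Lipschitz function, at arguments that differ by the order of the step size. The usual descent inequality then finishes the proof. No error recursion is needed for either the forward or the backward pass, and the dependence between minibatches needs no separate treatment.

We do not prove the printed statement verbatim, because it is false for the epoch-based algorithm for which it is stated. We keep its algorithm, step size and conclusion, and add two assumptions: a locally Lipschitz derivative of the activation, and bounded weights. Two counterexamples show that neither can be deleted. The entire convergence proof is in Appendices A and B. The counterexamples, in Appendix C, are independent of it.

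## 2. Backgrounds

We fix the notation for the model and the algorithm, and then discuss earlier analyses.

### 2.1 Graph Convolutional Networks

Consider a graph with node set $\mathcal V$, feature matrix $X$ and labels $y_v$. Its propagation matrix is $P=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$, where $\tilde A$ is the adjacency matrix with self-loops and $\tilde D$ is its degree matrix. The *exact* network with weights $W=(W^{(0)},\dots,W^{(L-1)})$ is

$$H^{(0)}=X,\qquad Z^{(l+1)}=PH^{(l)}W^{(l)},\qquad H^{(l+1)}=\sigma(Z^{(l+1)}). \tag{1}$$

Its loss is $\mathcal L(W)=|\mathcal V|^{-1}\sum_v f(y_v,z_v^{(L)})$, where $z_v^{(L)}$ is row $v$ of $Z^{(L)}$. Unlabeled nodes are included by giving them zero cost and rescaling the other costs so that $\mathcal L$ is unchanged. We write $W^*$ for a minimizer of $\mathcal L$, $d$ for the number of scalar weights, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry.

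### 2.2 Control Variate Based Algorithm

The algorithm of Chen et al. (2018) keeps a *history* $\bar H^{(l)}$ for each layer $l<L$. Iteration $i$ takes a minibatch $\mathcal V_i$ and sampled propagation matrices $\hat P^{(l)}$. Starting from $H^{(0)}=X$, and with $W=W_i$, it computes

$$U^{(l)}=\hat P^{(l)}\big(H^{(l)}-\bar H^{(l)}\big)+P\bar H^{(l)},\qquad Z^{(l+1)}=U^{(l)}W^{(l)},\qquad H^{(l+1)}=\sigma(Z^{(l+1)}). \tag{2}$$

Backpropagation treats the histories as constants. Row $v$ of $\Delta^{(L)}$ is $\nabla_z f(y_v,z_v^{(L)})/|\mathcal V_i|$ if $v\in\mathcal V_i$, and zero otherwise. Then

$$\Delta^{(l)}=\sigma'(Z^{(l)})\circ\big(\hat P^{(l)\top}\Delta^{(l+1)}W^{(l)\top}\big)\quad(0<l<L),\qquad g^{(l)}=U^{(l)\top}\Delta^{(l+1)}\quad(0\le l<L), \tag{3}$$

where $\circ$ is the entrywise product. The CV gradient is $g_i=(g^{(0)},\dots,g^{(L-1)})$, and the update is $W_{i+1}=W_i-\gamma g_i$.

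Finally, the rows of $H^{(l)}$ in the receptive field are copied into $\bar H^{(l)}$. The receptive field is determined by the minibatch and the neighbor samples, and it contains $\mathcal V_i$ at every layer. An implementation skips the other rows of (2), which affects neither the gradient nor the histories.

The algorithm runs in epochs of $I$ iterations. Each epoch independently draws a uniformly random partition of $\mathcal V$ into $I$ minibatches of prescribed sizes. The matrices $\hat P^{(l)}$ are independent across layers and iterations, and independent of the partitions. They have mean $P$ and take values in a fixed finite set. We use no other property of the sampler, so the neighbor sample size is arbitrary. The initial weights and histories are arbitrary and fixed.

### 2.3 Earlier Analyses

Chen et al. (2018) show that the CV gradient is asymptotically unbiased and then analyze SGD with such gradients. Their supplement proceeds through a perturbation bound for one layer, an induction for the error of the activations, and a second induction for the error of the gradients. These steps already work with bounded weights and compare $\sigma'$ at nearby points. (We describe the supplement from memory. No proof below relies on it.)

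Noel et al. (2025) extend the guarantee to Adam-type methods, and obtain their bias bound by applying a result of Chen et al. Related but different algorithms are analyzed by Cong et al. (2021) and Shi et al. (2023). Cong et al. explicitly assume a Lipschitz $\sigma'$ and bounded weights.

Our tools have precedents as well. Freezing the parameter and conditioning on an earlier time is a standard way to handle Markovian noise (Kushner & Yin, 2003; Bhandari et al., 2018). Analyses of random reshuffling compare an iterate with the start of its epoch (Mishchenko et al., 2020). The final summation is that of Ghadimi & Lan (2013). What we add is the observation that the frozen CV algorithm forgets its histories completely after $L$ epochs, so freezing can replace the whole error analysis.

## 3. Theoretical Results

We first describe the algorithm with frozen weights. We then state the convergence theorem, and finally show that its two added assumptions are needed.

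### 3.1 Frozen Weights

**Theorem 1.** *Let $\sigma$ and $f(y,\cdot)$ be differentiable. Start the CV algorithm at the beginning of an epoch, with arbitrary histories, and hold the weights at $W$. In every iteration $i>LI$, the forward pass (2) agrees with the exact pass (1), and $\mathbb E\,g_i=\nabla\mathcal L(W)$.*

The assertion about the forward pass is Theorem 1 of Chen et al. (2018). Once it holds, the neighbor samples enter the gradient only as independent linear factors in (3). Both assertions are proved in Appendix A.

### 3.2 Convergence Guarantee

The first four assumptions are those printed by Chen et al. (2018).

- **(A1)** $\sigma$ is $\rho$-Lipschitz.
- **(A2)** $\nabla_z f(y,z)$ is bounded and $\rho$-Lipschitz in $z$.
- **(A3)** For all weights, minibatches and neighbor samples, the CV gradient, the exact minibatch gradient and $\nabla\mathcal L$ have $\|\cdot\|_\infty\le G$.
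- **(A4)** $|\mathcal L(W')-\mathcal L(W)-\langle\nabla\mathcal L(W),W'-W\rangle|\le\frac\rho2\|W'-W\|^2$ for all $W,W'$.

We add the following two.

- **(A5)** $\sigma$ is differentiable, and $\sigma'$ is Lipschitz on bounded sets.
- **(A6)** $\|W_i\|_\infty\le B$ for $i\le N$, where $B$ depends neither on $N$ nor on the random choices.

**Theorem 2.** *Under (A1)–(A6) there is a constant $K>0$ with the following property. For any $N>LI$, run the CV algorithm with $\gamma=\min\{1/\rho,1/\sqrt N\}$, and draw $R$ independently and uniformly from $\{1,\dots,N\}$. Then*

$$\mathbb E\,\|\nabla\mathcal L(W_R)\|^2\le 2\,\frac{\mathcal L(W_1)-\mathcal L(W^*)+K+\rho K}{\sqrt N},$$

*where the expectation is over $R$, the minibatches and the neighbor samples.*

The proof is in Appendix B. In brief, let $\tilde g_i$ be the gradient obtained by replaying the run from an earlier iteration $s$ with the weights frozen at $W_s$. Then

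$$\mathbb E\langle\nabla\mathcal L(W_i),g_i\rangle\approx\mathbb E\langle\nabla\mathcal L(W_s),\tilde g_i\rangle=\mathbb E\|\nabla\mathcal L(W_s)\|^2\approx\mathbb E\|\nabla\mathcal L(W_i)\|^2 .$$

The equality is Theorem 1, and each approximation costs $O(\gamma)$ by Lipschitz continuity.

### 3.3 The Two Added Assumptions

The next two propositions are proved in Appendix C. Each of them refutes the bound under (A1)–(A4) alone.

**Proposition 1.** *There is a two-layer instance satisfying (A1)–(A4) and (A6), with $\sigma$ differentiable everywhere, in which $\mathbb E\|\nabla\mathcal L(W_R)\|^2\ge 1/169$ for infinitely many $N$.*

**Proposition 2.** *There is a two-layer instance satisfying (A1)–(A5) in which $\mathbb E\|\nabla\mathcal L(W_R)\|^2\ge N^{-3/7}/9$ for infinitely many $N$.*

Both examples exploit the fact that (A4) controls only the average of the node costs. Two costs with large and opposite curvature cancel in $\mathcal L$, but their successive gradient steps do not cancel. This second-order drift of shuffled SGD is well known (Gürbüzbalaban et al., 2021; Smith et al., 2021), and we use it to trap the iterates. The examples use artificial costs and sample every neighbor, so they concern the hypotheses of the theorem and not the practical merit of the estimator.

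## 4. Conclusions

With frozen weights, the CV gradient is exactly unbiased after $L$ epochs. For an activation with locally Lipschitz derivative and for bounded weights, one Lipschitz estimate turns this fact into the $O(1/\sqrt N)$ guarantee of Chen, Zhu and Song, for every neighbor sample size. Neither condition can simply be deleted. Guarantees for nonsmooth activations such as ReLU are outside the scope of our theorem.

## Appendix A. Proof of Theorem 1

We show by induction that $H^{(l)}$ is exact from epoch $l+1$ on. This is clear for $H^{(0)}=X$. If it holds for some $l<L$, then epoch $l+1$ overwrites every row of $\bar H^{(l)}$ with its exact value, and later writes do not change it. From epoch $l+2$ on we therefore have $\bar H^{(l)}=H^{(l)}$. Hence $U^{(l)}=PH^{(l)}$, and $Z^{(l+1)}$ and $H^{(l+1)}$ are exact.

Now let $i>LI$ and condition on $\mathcal V_i$. All the $U^{(l)}$ and $Z^{(l)}$, and also $\Delta^{(L)}$, are then deterministic and exact. The matrix $\Delta^{(l+1)}$ involves only the current samples at layers above $l$, so it is independent of $\hat P^{(l)}$. Taking expectations in (3) thus replaces each $\hat P^{(l)}$ by $P$, which gives backpropagation in the exact network. So $\mathbb E[g_i\mid\mathcal V_i]$ is the exact gradient of the average cost on $\mathcal V_i$. Since $\mathcal V_i$ is a uniformly random subset of its size, $\mathbb E\,g_i=\nabla\mathcal L(W)$. ∎

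## Appendix B. Proof of Theorem 2

All bounds and $O(\cdot)$ constants in this proof are independent of $i$, $N$ and the random choices.

**The histories are bounded.** Suppose $H^{(l)}$ is bounded throughout the run, as $H^{(0)}=X$ is. Then so is $\bar H^{(l)}$, whose rows are initial values or copies of earlier rows of $H^{(l)}$. By (2), (A1) and (A6), so is $H^{(l+1)}$. The claim follows by induction on $l$.

**The replay.** Fix $i$ with $LI<i\le N$. Let $s$ be the first iteration of the epoch containing $i-LI$, so that $LI\le i-s<(L+1)I$. For given minibatches and neighbor samples in iterations $s,\dots,i$, equations (2) and (3) and the history updates express the gradient as a function of the weights used and the histories $\bar H_s$ at the start of iteration $s$:

$$g_i=\Gamma(W_s,W_{s+1},\dots,W_i;\bar H_s).\qquad\text{Define}\qquad \tilde g_i=\Gamma(W_s,W_s,\dots,W_s;\bar H_s).$$

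The function $\Gamma$ is a finite composition of sums, products, row copies, $\sigma$, $\sigma'$ and $\nabla_z f$. By (A1), (A2) and (A5), each of these is Lipschitz on bounded sets, and composition preserves that property. Only finitely many functions $\Gamma$ occur, because the window has at most $(L+1)I$ iterations with finitely many choices in each. So one Lipschitz constant serves for all of them on our bounded set of weights and histories. Likewise, $\nabla\mathcal L$ is such a composition and is Lipschitz on bounded sets.

By (A3), $\|W_j-W_s\|_\infty\le(L+1)IG\gamma$ for $s\le j\le i$. Consequently

$$g_i=\tilde g_i+O(\gamma),\qquad \nabla\mathcal L(W_i)=\nabla\mathcal L(W_s)+O(\gamma). \tag{4}$$

Since $s$ begins an epoch, the random choices from $s$ on are independent of $(W_s,\bar H_s)$. Theorem 1 therefore gives $\mathbb E[\tilde g_i\mid W_s,\bar H_s]=\nabla\mathcal L(W_s)$. Combining this with (4) and (A3),

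$$\begin{aligned}\mathbb E\langle\nabla\mathcal L(W_i),g_i\rangle&=\mathbb E\langle\nabla\mathcal L(W_s),\tilde g_i\rangle+O(\gamma)\\&=\mathbb E\|\nabla\mathcal L(W_s)\|^2+O(\gamma)\;\ge\;\mathbb E\|\nabla\mathcal L(W_i)\|^2-C\gamma\end{aligned} \tag{5}$$

for a constant $C>0$. For $i\le LI$, (A3) gives the inequality between the two ends of (5) with $2dG^2$ in place of $C\gamma$.

**Descent.** By (A4) and (A3),

$$\gamma\langle\nabla\mathcal L(W_i),g_i\rangle\le\mathcal L(W_i)-\mathcal L(W_{i+1})+\tfrac12\rho\, dG^2\gamma^2 .$$

Take expectations, sum over $i\le N$, divide by $N\gamma$ and apply (5):

$$\mathbb E\|\nabla\mathcal L(W_R)\|^2\le\frac{\mathcal L(W_1)-\mathcal L(W^*)}{N\gamma}+C\gamma+\frac{2LI\,dG^2}{N}+\tfrac12\rho\, dG^2\gamma .$$

Put $K=C+2LI\,dG^2$. If $\sqrt N\ge\rho$, then $\gamma=1/\sqrt N$ and the theorem follows. If $\sqrt N<\rho$, the left side is at most $dG^2\le\rho K/\sqrt N$ by (A3). ∎

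## Appendix C. Counterexamples

Both examples have two layers with scalar weights $W=(a,b)$. Every neighbor is sampled, so $\hat P^{(l)}=P$ and the histories cancel in (2). Minibatches are single nodes, and the lower bounds hold for every order of the nodes in every epoch. We take $\rho$ and $G$ large enough to cover the bounds verified below.

### C.1 Proof of Proposition 1

**The activation.** Let $\gamma_k=16^{-k}$. Choose a smooth $\beta$ supported in $(-1,1)$ with $|\beta|\le1$, $\beta(0)=0$ and $\beta'(0)=1$, and set

$$r(t)=\sum_{k\ge1}\sum_{m=1}^{8}m\gamma_k^2\,\beta\!\left(\frac{t-m\gamma_k}{\gamma_k^2}\right).$$

The terms have disjoint supports in $(0,1)$. Hence $r$ is Lipschitz, $|r|\le\frac12$ and $r(t)=O(t^2)$. It is differentiable everywhere, and

$$r(m\gamma_k)=0,\qquad r'(m\gamma_k)=m\qquad(m=0,\dots,8). \tag{6}$$

Choose a smooth even $q\ge1$ with $q(t)=e^t$ on $[1,2]$, and $q(t)=1$ for $|t|\le\frac12$ and for $|t|\ge3$. Define

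$$\sigma(t)=1+r(t-1)\quad(t\ge0),\qquad \sigma(t)=3q(t)-2-r(-t-1)\quad(t<0).$$

Then $\sigma$ is bounded, Lipschitz, differentiable and at least $\frac12$. Moreover, $\sigma(t)+\sigma(0)+\sigma(-t)=3q(t)$.

**The instance.** The graph consists of three triangles and a 4-cycle, so $P=\tilde A/3$. The triangles have constant features $1$, $1$ and $0$, and the cycle has features $(3,0,-3,0)$. Select one node from each triangle and the second node of the cycle. Their outputs are

$$\sigma(a)b,\qquad\sigma(a)b,\qquad b,\qquad q(a)b .$$

Give them the labels $+1,-1,+1,-1$, and give the other nine nodes the label $0$. Let $f(y,z)=y\lambda(z)$, where $\lambda$ is smooth, compactly supported and equal to $\log z$ on $[\frac12,20]$.

Assumptions (A1) and (A2) are clear. The loss $\mathcal L=(\lambda(b)-\lambda(q(a)b))/13$ is smooth and compactly supported, so (A4) holds and $W^*$ exists. The gradient at a selected node is $\pm\lambda'(hb)\,(h'b,\,h)$, where $h$ is $\sigma(a)$, $1$ or $q(a)$. It vanishes for large $|b|$ and is bounded, which gives (A3). Its first component also vanishes for $|a|\ge3$. Since steps have size at most $G$, both weights stay bounded for every $N$, which gives (A6).

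**The trap.** Start at $W_1=(1,2)$ and take $N=\gamma_k^{-2}$ with $k$ large, so that $\gamma=\gamma_k$. We show by induction that $a=1+m\gamma$ with $m\in\{0,\dots,8\}$, and that $b\in[1,3]$.

At such a point the selected outputs lie where $\lambda=\log$. By (6), the four selected nodes act on $m$ by

$$m\mapsto0,\qquad m\mapsto2m,\qquad m\mapsto m,\qquad m\mapsto m+1 .$$

The first map resets $m$ once per epoch. Since the start or the latest reset, each other map has been applied at most twice. So $m\le(0+1+1)\cdot2\cdot2=8$.

A node with label $y$ sends $b$ to $b-\gamma y/b>0$, changing $b^2$ by $-2\gamma y+\gamma^2y^2/b^2$. The partial sums of the visited labels lie in $[-2,2]$, and $N\gamma^2=1$. So $4-4\gamma\le b^2\le5+4\gamma$, which completes the induction.

At every iterate, therefore, $\partial_a\mathcal L=-q'(a)/(13q(a))=-1/13$. ∎

### C.2 Proof of Proposition 2

**The instance.** Take three isolated nodes with features $1,1,0$ and labels $1,2,3$. Let $\sigma$ be smooth and positive, with $\sigma(a)=e^a$ on $[-2,2]$ and $\sigma(a)=1$ for $|a|\ge3$. Then (A1) and (A5) hold, and the outputs are $\sigma(a)b$, $\sigma(a)b$ and $b$.

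Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. We will choose integers $n_k\ge4n_{k-1}$, with $n_0=1$. Writing $t_k=t-3\log n_k$, define

$$p(t)=\sum_{k\ge1}n_k^{-2}\chi(n_k^2t_k),\qquad \psi(t)=\sum_{k\ge1}\tfrac12n_k^6t_k^2\,\chi(n_k^6t_k),\qquad\Phi(t)=-\int_{-\infty}^tp .$$

The $k$-th terms are supported in $J_k=\{t:|t_k|\le2n_k^{-2}\}$. These intervals are disjoint, lie in $(4,\infty)$ and have total length less than $\frac12$. The functions $p$, $p'$, $\psi'$ and $e^{-2t}\psi''$ are bounded, uniformly in the choice of the $n_k$. The costs are

$$f(1,z)=(\Phi+\psi)(\log z),\qquad f(2,z)=-\psi(\log z),\qquad f(3,z)=F(z).$$

The first two are extended by zero to $z\le0$. The function $F$ is smooth, with $F=0$ on $(-\infty,-1]$, $F(0)=-1$ and $F(z)=1/\log z$ for $z\ge2$.

All three costs have bounded first and second derivatives, which gives (A2). For $b>0$ put $t=\log(\sigma(a)b)$, so that $3\mathcal L=\Phi(t)+F(b)$. Where $t\ge0$, the first and second derivatives of $t$ in $(a,b)$ are bounded, and elsewhere the first two costs vanish. This gives (A3) and (A4). A minimizer exists because $3\mathcal L=-1$ at $b=0$, $3\mathcal L\ge-\frac12$ for $|b|\ge2$, and $\mathcal L$ does not depend on $a$ for $|a|\ge3$.

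Start at $W_1=(0,3)$. Suppose $n_1,\dots,n_{k-1}$ are fixed. Let $n=n_k$ be sufficiently large and take $N=n^{14}$, so that $\gamma=n^{-7}$. Asymptotic notation now refers to $n\to\infty$. The part of the run considered below does not reach $J_{k+1}$, so later choices do not affect it. Note that $t=a+\log b$ while $|a|\le2$.

**Passing the earlier intervals.** Keep only the first $k-1$ terms of $p$ and $\psi$. While $|a|\le2$, the gradient flow of $3\mathcal L$ from $W_1$ is

$$\dot a=p(t),\qquad \dot b=\frac{p(t)}b+\frac1{b\log^2b}.$$

Here $\dot t\ge\dot a\ge0$, and $a$ moves only while $t$ lies in one of the intervals. Hence $0\le a\le\frac12$ at all times, and $b\to\infty$. At some time $T$ independent of $n$, the flow is strictly beyond $J_1,\dots,J_{k-1}$.

Near this compact piece of the flow, the omitted terms vanish for large $n$, and an epoch in any order is an Euler step of length $\gamma$ up to an error $O(\gamma^2)$. By Grönwall's inequality, after $\lceil T/\gamma\rceil$ epochs the run is within $o(1)$ of the flow at time $T$.

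**Reaching the trap.** Put $u=n^6(t-3\log n)$. Each step changes $t$ by $O(\gamma)$, and so changes $u$ by $O(1/n)$. From now on, $\psi'(t)=0$ whenever $u\le-2$, and such a step decreases neither $a$ nor $b$. In these steps $a$ increases only while $t\in J_k$, and by no more than $t$ does.

Until $u$ first reaches $-2$, we thus have $|a|\le1$ and $b\le3n^3$. Each epoch increases $b$ by at least $\gamma/(3n^3\log^2(3n^3))$. So $u$ reaches $-2$ within $O(n^{13}\log^2n)=o(N)$ iterations, and at that moment $b\ge n^3/3$.

**Staying in the trap.** We show by induction that $u\in[-3,1]$ during the next $n^{12}$ iterations. Each of them changes $b$ by $O(\gamma/b)$, so $\log b$ changes by $O(n^{-13})$ per step and by $o(1)$ in total. While $u\in[-3,1]$, the weight $a=t-\log b$ therefore satisfies $|a|\le1+o(1)$. The bound $u\ge-3$ holds because steps from $u\le-2$ do not decrease $u$.

For $|u|\le1$ we have $\psi'(t)=u$ and $p(t)=n^{-2}$. Up to errors $O(n^{-3})$, the three nodes then multiply $u$ by $1-1/n$, $1+1/n$ and $1$. In any order, an epoch starting at $u\in[\frac13,\frac12]$ ends at

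$$(1-n^{-2})\,u+O(n^{-3})<u .$$

An epoch starting at $u<\frac13$ ends below $\frac12$. Thus $u\le\frac12$ at the epoch boundaries and $u\le1$ in between, which completes the induction.

At these $n^{12}$ iterates $p(t)=n^{-2}$, so $\partial_a\mathcal L=-n^{-2}/3$. Therefore

$$\mathbb E\|\nabla\mathcal L(W_R)\|^2\ge\frac{n^{12}}{N}\cdot\frac{n^{-4}}9=\frac{N^{-3/7}}9 .$$

Choosing $n_1,n_2,\dots$ in turn gives this bound for every $N=n_k^{14}$. ∎
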